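# Which Minimizer Do Normalized Gradients Choose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note identifies the limit of Dual Averaging with normalized gradients on a convex function with many minimizers. The limit minimizes the squared distance to the initial point plus an explicit multiple of the logarithm of the local Hölder smoothness of Orabona (2023). The result needs some regularity near the solution set and, in the anisotropic case, a vanishing perturbation. Without regularity, the iterates can fail to converge even on a smooth function.

## 1 Introduction

Orabona (2023), building on Levy (2017), feeds normalized gradients to an online learner. The resulting rate is governed by the geometric mean of a local Hölder smoothness $L(x_t)$ along the iterates. So the guarantee depends on where the algorithm goes, but that analysis only shows that the iterates stay bounded. Where do they go?

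For Follow-The-Regularized-Leader/Dual Averaging (FTRL/DA),
$$x_{t+1}=x_1-\frac{\alpha}{\sqrt t}\sum_{i=1}^t\frac{\nabla f(x_i)}{\|\nabla f(x_i)\|},$$
the regularizer suggests the minimizer nearest to $x_1$. The work of Arora et al. (2022) on normalized gradient descent suggests the flattest one. In general it is neither. Under the conditions of Theorem 1, from any initial point and for any $\alpha>0$, the limit is
$$\operatorname*{argmin}_{u\in X^\star}\ \frac{\|u-x_1\|^2}{2\alpha^2}+\frac{\ln L(u)}{1+\nu}, \tag{1}$$
where $X^\star$ is the set of minimizers and $\nu$ is the Hölder exponent. Thus the algorithm optimizes the local smoothness that was introduced to analyze it, without knowing $\nu$ or $L$.

We first treat isotropic valleys, where a short deterministic argument is enough, and then move to anisotropic ones. The same proof gives a variant that selects the minimizer with essentially the best constant $L(u)\|u-x_1\|^{1+\nu}$.

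## 2 Definitions and Setup

The norm is Euclidean and $\nu\in(0,1]$. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, its minimum is $0$, and $X^\star$ is nonempty and bounded.

**Local Hölder Smoothness.** Define
$$m(x)=\big((1+\nu)f(x)\big)^{\frac1{1+\nu}},\qquad L(x)=\frac{\|\nabla f(x)\|^{1+\nu}}{((1+\nu)f(x))^{\nu}}=\|\nabla m(x)\|^{1+\nu}\quad(x\notin X^\star).$$
This is the smallest $L(x)$ allowed in Theorem 2 of Orabona (2023) when its free constant is set to $1+\nu$. For $u\in X^\star$, let $L(u)=\limsup_{x\to u,\,x\notin X^\star}L(x)$.

**Definition 1.**

- $f$ is *$\nu$-round* if $X^\star$ has empty interior and $m(x)=s(x)\operatorname{dist}(x,X^\star)$ on a neighborhood of $X^\star$, for a continuous positive function $s$.
- $f$ is *$\nu$-elliptic* if $F=m^2/2$ has a Lipschitz Hessian on a neighborhood of $X^\star$, and $\nabla^2F(u)$ is not the zero matrix for any $u\in X^\star$. In this case, set $\lambda(x)=\lambda_{\max}(\nabla^2F(x))$ and $s(x)=\sqrt{\lambda(x)}$.

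For $\nu=1$ we have $F=f$, so ellipticity only asks for a Lipschitz, nonzero Hessian. The top eigenvalue may be multiple, the Hessian may be singular in directions normal to $X^\star$, and $X^\star$ may have corners.

For a family of round functions, take a compact convex set $Q$ with empty interior and a continuous concave $w>0$ on it, and let
$$f(x)=\min_{u\in Q}\frac{\|x-u\|^{1+\nu}}{(1+\nu)w(u)^\nu}. \tag{2}$$
The minimized expression is jointly convex, so $f$ is convex. It is touched from above at every point by a differentiable function, so it is differentiable. It is $\nu$-round, with $X^\star=Q$ and $s=w^{-\nu/(1+\nu)}$ on $Q$.

In both cases of Definition 1, $X^\star$ has empty interior and
$$m(x)\le(s(u)+o(1))\|x-u\|\qquad\text{as }x\to u\in X^\star. \tag{3}$$

**Lemma 1.** *If $f$ is $\nu$-round or $\nu$-elliptic, then $L(u)=s(u)^{1+\nu}$ for all $u\in X^\star$.*

*Proof.* Let $v$ be a unit vector orthogonal to the affine hull of $X^\star$ in the round case, and a unit top eigenvector of $\nabla^2F(u)$ in the elliptic case. Then $m(u+\tau v)/\tau\to s(u)$ as $\tau\downarrow0$. The mean value theorem gives $L(u)\ge s(u)^{1+\nu}$.

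For the reverse inequality in the round case, let $\delta=\operatorname{dist}(x,X^\star)$ and $q=\nabla f(x)/\|\nabla f(x)\|$. For fixed $\tau>0$ and $x\to u$, convexity gives
$$\tau\delta\|\nabla f(x)\|\le f(x+\tau\delta q)-f(x)\le(s(u)\delta)^{1+\nu}\,\frac{(1+\tau)^{1+\nu}-1+o(1)}{1+\nu}.$$
Divide by $\tau\delta\, m(x)^\nu$, let $x\to u$, and then let $\tau\to0$.

In the elliptic case, a Taylor expansion in the inequality $0\le F(x-\nabla F(x)/\lambda(x))$ gives
$$\|\nabla F(x)\|\le(s(x)+o(1))\,m(x)\qquad\text{as }\operatorname{dist}(x,X^\star)\to0. \tag{4}$$
Since $\nabla F=m\nabla m$, this is the claim. ∎

**Setup.** From now on, $X^\star$ has empty interior. Let $q_t=\nabla f(x_t)/\|\nabla f(x_t)\|$. The original algorithm stops if it hits $X^\star$ exactly. To always have an infinite sequence, in that event we set $q_t=n$, a fixed unit vector orthogonal to the affine hull of $X^\star$. This does not affect runs that never stop.

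We study the update
$$x_{t+1}=x_t-\gamma_t(x_t-x_1)-\eta_t(q_t+\epsilon_t\xi_t),\qquad \eta_t=\frac{a(x_t)}{\sqrt t},\quad\gamma_t=\beta\Big(1-\sqrt{1-\tfrac1t}\Big), \tag{5}$$
in three versions, where $\alpha,d_0>0$:

| Version | $\beta$ | $a(x)$ |
|---|---|---|
| FTRL/DA | $1$ | $\alpha$ |
| Distance-scaled | $1$ | $\sqrt{d_0^2+\lVert x-x_1\rVert^2}$ |
| Online Gradient Descent (OGD) | $0$ | $\alpha$ |

The $\xi_t$ are independent and uniform on the unit ball, and $\epsilon_t=\sigma t^{-c}$ with any $\sigma\ge0$ and $c\in(0,1/2)$. For $\sigma=0$, the first row is exactly the algorithm in the introduction.

For $u\in X^\star$, write $D_t(u)=\|x_t-u\|^2$ and $h_t(u)=\langle q_t,x_t-u\rangle\ge0$. The point $u+h_t(u)q_t$ lies on the hyperplane through $x_t$ orthogonal to $q_t$. So convexity gives, as in Nesterov (2004, Section 3.2.2),
$$m(x_t)\le m\big(u+h_t(u)q_t\big). \tag{6}$$
We denote by $p_t$ the projection of $x_t$ onto $X^\star$, and by $\mathbb E_t$ the expectation given $\xi_1,\dots,\xi_{t-1}$. A statement holds *for most $t$* if it holds along a set of integers of density one.

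**Lemma 2.** *Almost surely, the iterates are bounded and $\operatorname{dist}(x_t,X^\star)\to0$. Moreover, for all $u\in X^\star$ we have $\sum_{t\le T}h_t(u)=O(\sqrt T)$ and*
$$D_{t+1}(u)=D_t(u)-2\eta_th_t(u)+\eta_t^2-\frac\beta t\langle x_t-x_1,x_t-u\rangle+\omega_t(u), \tag{7}$$
*where the series $\sum_t\omega_t(u)$ converges.*

*Proof.* Translate so that $x_1=0$, fix $u\in X^\star$, and let $y_t=(1-\gamma_t)x_t-\eta_tq_t$. Since $(1-\gamma_t)^2=1-\beta/t$,
$$\|y_t-u\|^2-D_t=\frac{a(x_t)^2-\beta\|x_t\|^2}{t}+2\gamma_t\langle x_t+\eta_tq_t,u\rangle-2(1-\gamma_t)\eta_th_t.$$
For $t\ge2$ we have $\gamma_t\le1/t$ and $2(1-\gamma_t)\ge1$. In the three versions, the right-hand side is therefore at most, respectively,
$$\frac{\alpha^2-\|x_t\|^2+2\|u\|(\|x_t\|+\alpha)}t,\qquad\frac{d_0^2+4\|u\|a(x_t)}t-\frac{a(x_t)h_t}{\sqrt t},\qquad\frac{\alpha^2}t-\frac{\alpha h_t}{\sqrt t}.$$
The sublevel sets of $f$ are bounded, so by (6) $h_t$ is large whenever $\|x_t\|$ is large. Hence each expression is nonpositive when $x_t$ is outside a fixed ball. It follows that $\|y_t-u\|\le\max(\|x_t-u\|,B)$ for a deterministic $B$.

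The function $V(x)=1+(\|x-u\|-B)_+^2$ has a 2-Lipschitz gradient, so
$$\mathbb E_tV(x_{t+1})\le V(y_t)+\eta_t^2\epsilon_t^2\le(1+Ct^{-1-2c})V(x_t).$$
The supermartingale convergence theorem shows that the iterates are almost surely bounded.

Expanding the square in $D_{t+1}$ now gives (7), with $\omega_t=-2\eta_t\epsilon_t\langle\xi_t,x_t-u\rangle+O(t^{-1-c})$. The first term is a martingale difference with summable conditional variances, so its series converges. It is affine in $u$, so one null set serves for all $u$.

Multiplying (7) by $\sqrt t$ gives $2a(x_t)h_t=\sqrt t\,(D_t-D_{t+1}+\omega_t)+O(t^{-1/2})$. Summation by parts yields $\sum_{t\le T}h_t=O(\sqrt T)$.

Finally, $\nabla f$ is continuous, so $f(x_{t+1})=f(x_t)-\eta_t(\|\nabla f(x_t)\|+o(1))$. If $f(x_t)\ge\delta$, then $\|\nabla f(x_t)\|\ge\delta/\|x_t-u\|$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we get $\limsup_t f(x_t)\le\delta$ for every $\delta>0$. ∎

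In particular, $\eta_t=\Theta(t^{-1/2})$, $|\eta_{t+1}-\eta_t|=O(1/t)$, and $x_{t+1}-x_t=-\eta_t(q_t+o(1))$. Also, the bound on $\sum_t h_t(u)$ implies that, for each fixed $u$, we have $h_t(u)\le t^{-1/4}$ for most $t$.

## 3 Warm-up: Normalized Steps Keep Crossing the Valley

A normalized step does not shrink with the gradient. If it crosses the valley, its two endpoints cannot both be near the bottom. The precise property we need is
$$m(x_t)+m(x_{t+1})\ge\eta_t\big(s(p_t)-o(1)\big)\qquad\text{for most }t. \tag{8}$$
Here we prove that it holds almost surely in two cases, for any $\sigma\ge0$.

Let $\Pi$ be the orthogonal projection onto the normal space of the affine hull of $X^\star$. Choose $u_0$ and $r>0$ such that $X^\star$ contains the ball of that hull with center $u_0$ and radius $r$. Since $h_t\ge0$ on this ball, $h_t(u_0)\ge r\|q_t-\Pi q_t\|$. Therefore
$$q_t=\Pi q_t+o(1)\qquad\text{for most }t. \tag{9}$$

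**Round valleys.** By (9), for most $t$,
$$\operatorname{dist}(x_t,X^\star)+\operatorname{dist}(x_{t+1},X^\star)\ge\|\Pi(x_{t+1}-x_t)\|=\eta_t(1-o(1)).$$
Both $s(x_t)$ and $s(x_{t+1})$ equal $s(p_t)+o(1)$, so (8) follows.

**Elliptic valleys of codimension one.** For any elliptic $f$, the function $F$ is convex and has the same normalized gradients as $f$. Write $g_t=\nabla F(x_t)$, $G_t=\|g_t\|$, $H_t=\nabla^2F(x_t)$, and $\lambda_t=\lambda(x_t)$. By (4), property (8) follows from
$$G_t+G_{t+1}\ge\eta_t(\lambda_t-o(1))\qquad\text{for most }t. \tag{10}$$
Suppose that $\dim X^\star=d-1$. Since $\nabla F$ vanishes on $X^\star$, we have $\nabla^2F(p)=\lambda(p)nn^\top$ for $p\in X^\star$. By (9), $q_t=\pm n+o(1)$ for most $t$. For such $t$,
$$G_t+G_{t+1}\ge\|g_{t+1}-g_t\|=\eta_t(\|H_tq_t\|+o(1))=\eta_t(\lambda_t+o(1)),$$
which is (10).

In higher codimension there are many directions in which to cross the valley, and (10) requires the steepest. The next section shows that a vanishing perturbation enforces this, and that (8) determines the limit.

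## 4 Normalized Gradients Trade Distance for Local Hölder Smoothness

**Theorem 1.** *Assume one of the following:*

*(a) $f$ is $\nu$-round and $\sigma\ge0$;*

*(b) $f$ is $\nu$-elliptic, $\dim X^\star=d-1$, and $\sigma\ge0$;*

*(c) $f$ is $\nu$-elliptic and $\sigma>0$.*

*Then, for every $x_1\in\mathbb R^d$ and all $\alpha,d_0>0$, almost surely:*

1. *FTRL/DA converges to the unique solution of (1).*
2. *The distance-scaled version converges to the unique minimizer over $X^\star$ of $L(u)\,(d_0^2+\|u-x_1\|^2)^{\frac{1+\nu}2}$.*
3. *OGD satisfies $\operatorname{dist}\big(x_t,\operatorname{argmin}_{X^\star}L\big)\to0$.*

Suppose that no gradient vanishes, which is almost sure when $\sigma>0$, and let $u_\infty$ be the limit in part 1 or 2. The output of Orabona's reduction is the average of the iterates with weights $1/\|\nabla f(x_t)\|$. These weights have a divergent sum, so the output also converges to $u_\infty$. By the definition of $L(u_\infty)$, the geometric mean in his bound satisfies
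$$\limsup_{T\to\infty}\Big(\prod_{t=1}^TL(x_t)\Big)^{1/T}\le L(u_\infty).$$
His proof uses the learner only through a bound on $\sum_t h_t$. So, by Lemma 2, the perturbation preserves the rate $O(T^{-(1+\nu)/2})$, with a random constant.

Case (c) rests on the following lemma.

**Lemma 3.** *If $f$ is $\nu$-elliptic and $\sigma>0$, then (10) holds almost surely.*

*Proof.* Let $U$ be a compact convex neighborhood of $X^\star$ such that $\nabla^2F$ is Lipschitz on a neighborhood of $U$ and $0<\lambda_0\le\lambda\le\Lambda$ on $U$. Almost surely, $x_t\in U$ eventually. For large $t$ and $x_t\in U$,
$$g_{t+1}=g_t-\eta_tH_t(q_t+\epsilon_t\xi_t)+O(1/t), \tag{11}$$
with a deterministic constant. Let $v_t$ be a measurably chosen unit top eigenvector of $H_t$, and set
$$\rho_t=\|q_t+q_{t+1}\|,\qquad b=\tfrac15\min\big(c,\tfrac12-c\big).$$

We will use the following fact twice. If $\mathbb P(A_t)=O(t^{-\kappa})$ and $0<\kappa'<\kappa<1$, then almost surely $A_t$ occurs for only $O(T^{1-\kappa'})$ indices $t\le T$. Indeed, $\sum_tt^{\kappa'-1}\mathbf 1_{A_t}$ has finite mean.

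*Step 1: a potential controls $\rho_t$.* By (3), (4), and (6), both $G_t$ and $F(x_t)$ are $O(h_t(u))$ for any fixed $u\in X^\star$. Hence their sums up to $T$ are $O(\sqrt T)$.

The trapezoidal rule gives
$$F(x_{t+1})-F(x_t)=\tfrac12\langle g_t+g_{t+1},x_{t+1}-x_t\rangle+O(t^{-3/2}).$$
Substitute (5), use $\langle q_t,q_{t+1}\rangle=\rho_t^2/2-1$, and apply (11) in the inner product with $\xi_t$. With $\Phi_t=F(x_t)-\eta_tG_t/2$, we obtain for large $t$
$$\frac{t\eta_t}4G_{t+1}\rho_t^2=t(\Phi_t-\Phi_{t+1})-N_t+O\big(t^{-2c}+G_t+t^{-1/2}\big),$$
where $N_t=t\eta_t\epsilon_t\langle g_t-\eta_tH_tq_t/2,\xi_t\rangle$ if $x_t\in U$, and $N_t=0$ otherwise. Summation by parts gives
$$\sum_{t\le T}t(\Phi_t-\Phi_{t+1})\le\sum_{t\le T}F(x_t)+\tfrac12T\eta_{T+1}G_{T+1}=O(\sqrt T).$$

The $N_t$ are martingale differences with $\mathbb E_tN_t^2=O(t^{1-2c}(G_t+1/t))$. These conditional variances sum to $O(T^{3/2-2c})$. So $\sum_tN_t/t^{3/4-c+b}$ converges, and Kronecker's lemma gives $\sum_{t\le T}N_t=o(T^{3/4-c+b})$.

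Each of the exponents $\frac12$, $1-2c$, and $\frac34-c+b$ is at most $1-c-4b$. Thus, almost surely,
$$\sum_{t\le T}\sqrt t\,G_{t+1}\rho_t^2=O(T^{1-c-4b}). \tag{12}$$

*Step 2: the iterates oscillate along one direction over long windows.* Given the past, $\langle v_t,\xi_t\rangle$ has a bounded density. Its coefficient in the $v_t$-component of (11) has size $\eta_t\epsilon_t\lambda_t=\Theta(t^{-1/2-c})$. Hence
$$\mathbb P\big(x_t\in U,\ G_{t+1}\le t^{-1/2-c-b}\big)=O(t^{-b}+t^{c-1/2})=O(t^{-b}).$$
Any index $t\le T$ with $G_{t+1}>t^{-1/2-c-b}$ and $\rho_t>t^{-b}$ contributes at least $T^{-c-3b}$ to (12). Altogether, only $O(T^{1-3b/4})$ indices $t\le T$ have $\rho_t>t^{-b}$.

Let $K=\lceil t^{b/2}\rceil$ and $I_t=\{t,\dots,t+K\}$. It follows that, for most $t$, we have $\rho_i\le t^{-b}$ for all $i\in I_t$. On such a window, $q_i=\pm q_t+O(t^{-b/2})$ and $H_i=H_t+O(K/\sqrt t)$. The inner product of (11) at time $i$ with $q_i$ reads
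$$G_i+G_{i+1}(1-\rho_i^2/2)=\eta_i\big(\langle q_i,H_iq_i\rangle+O(t^{-c})\big).$$
So, for most $t$,
$$\frac{G_i+G_{i+1}}{\eta_i}=\langle q_t,H_tq_t\rangle+O(t^{-b/2})\qquad\text{for all }i\in I_t. \tag{13}$$

*Step 3: a small oscillation is unstable.* Fix a large $t$ and let $\delta=t^{-b/16}$. On the event $x_t\in U$, call $i\in I_t$ *quiet* if
$$x_i\in U\quad\text{and}\quad G_i+G_{i+1}\le\eta_i(\lambda_t-\delta).$$
Let $A_t$ be the event that $x_t\in U$ and every $i\in I_t$ is quiet. We claim that $\mathbb P(A_t)=O(t^{-b/4})$. All constants in this step are deterministic.

Put $z_i=\langle v_t,q_i\rangle$, $\zeta_i=\langle v_t,\xi_i\rangle$, and $B_i=\eta_i\lambda_t-G_i$. Define
$$\tau_i=\frac{\eta_i\epsilon_i\lambda_t}{\max(B_i,\eta_i\delta)}\in\Big[\frac{\epsilon_t}2,\frac{\Lambda\epsilon_t}\delta\Big],$$
which is known before $\xi_i$ is drawn.

Suppose that $t,\dots,i$ are quiet. Then $H_iv_t=\lambda_tv_t+O(K/\sqrt t)$, so (11) gives
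$$G_{i+1}z_{i+1}=-B_iz_i-\eta_i\epsilon_i\lambda_t\zeta_i+O(K/t).$$
Also, $G_{i+1}+\eta_i\delta\le B_i\le\eta_i\Lambda$, so $G_{i+1}\le(1-\delta/\Lambda)B_i$. Dividing by $B_i$, we obtain
$$(1-\delta/\Lambda)\,|z_{i+1}|\ge|z_i+\tau_i\zeta_i|-e,\qquad e=\frac{CK}{\delta\sqrt t}=o(\epsilon_t\delta^2). \tag{14}$$

Set $\ell=4\Lambda^2\epsilon_t/\delta^2$. If $|z_i|\ge\ell$, then $\tau_i+e\le\delta|z_i|/(2\Lambda)$, and (14) gives $|z_{i+1}|\ge(1+\delta/(2\Lambda))|z_i|$. But $|z_i|\le1$ always, while $\ell(1+\delta/(2\Lambda))^{K/2}\to\infty$. Hence, on $A_t$, we have $|z_i|<\ell$ for all $t\le i\le t+k$, where $k=\lfloor K/2\rfloor$.

Let $E_i$ be the event that $x_t\in U$, the indices $t,\dots,i-1$ are quiet, and $|z_t|,\dots,|z_i|<\ell$. These events are decreasing, $E_i$ is determined before $\xi_i$ is drawn, and $A_t\subseteq E_{t+k}$. Define $Y_i=z_i^2$ on $E_i$ and $Y_i=4\ell^2$ otherwise. On $E_i$ we have $|z_i+\tau_i\zeta_i|\le2\ell$, and
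$$Y_{i+1}\ge(z_i+\tau_i\zeta_i)^2-4\ell e.$$
This follows from (14) if $E_{i+1}$ occurs, and from $Y_{i+1}=4\ell^2$ if it does not.

The variable $\zeta_i$ has conditional mean $0$ and variance $1/(d+2)$, and $\ell e=o(\epsilon_t^2)$. Therefore
$$\mathbb E_i[Y_{i+1}-Y_i]\ge\frac{\epsilon_t^2}{8(d+2)}\mathbf 1_{E_i}.$$
Take expectations, sum over $t\le i<t+k$, and use $0\le Y_i\le4\ell^2$. This gives
$$\mathbb P(A_t)\le\frac{32(d+2)\ell^2}{k\epsilon_t^2}=O\Big(\frac1{K\delta^4}\Big)=O(t^{-b/4}),$$
as claimed.

Consequently, for most $t$, some $i\in I_t$ has $(G_i+G_{i+1})/\eta_i>\lambda_t-\delta$. By (13), the same holds at $i=t$ up to $o(1)$. This is (10). ∎

*Proof of Theorem 1.* By Section 3 and Lemma 3, property (8) holds almost surely in all three cases. Fix a run on which (8) and Lemma 2 hold.

Let $u\in X^\star$. For most $t$, both $h_t(u)$ and $h_{t+1}(u)$ are $o(1)$. For these $t$, (3) and (6) give $m(x_t)+m(x_{t+1})\le(s(u)+o(1))(h_t+h_{t+1})$. Combine this with (8), and use $h_t\ge0$ at the remaining times. We get, for all $t$,
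$$h_t+h_{t+1}\ge\eta_t\Big(\frac{s(p_t)}{s(u)}-e_t\Big),\qquad e_t\ge0,\quad\sum_{t\le T}e_t=o(T).$$
Next, write
$$2\eta_th_t=\eta_t(h_t+h_{t+1})+(\eta_th_t-\eta_{t+1}h_{t+1})+(\eta_{t+1}-\eta_t)h_{t+1}.$$
The last two terms have convergent series, because $\eta_th_t\to0$ and $\sum_th_t/t<\infty$. Substitute into (7), and replace $x_t$ by $p_t$ in the terms of order $1/t$, at a cost of $o(1/t)$. Define
$$\Psi_u(p)=a(p)^2\Big(\frac{s(p)}{s(u)}-1\Big)+\beta\langle p-x_1,p-u\rangle.$$
Summing, we obtain for each fixed $M>1$, uniformly over $T\le T'\le MT$,
$$D_{T'}(u)+\sum_{t=T}^{T'-1}\frac{\Psi_u(p_t)}t\le D_T(u)+o(1)\qquad\text{as }T\to\infty. \tag{15}$$

We now find a compact set $S\subseteq X^\star$ with the following property: the function $\Psi=\Psi_u$ is the same for all $u\in S$, vanishes on $S$, and is positive on $X^\star\setminus S$. We use Lemma 1 and the identity
$$2\langle p-x_1,p-u\rangle=\|p-x_1\|^2-\|u-x_1\|^2+\|p-u\|^2.$$

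1. Let $u$ minimize $J(p)=\frac12\|p-x_1\|^2+\alpha^2\ln s(p)$ over $X^\star$, which is problem (1), and let $S=\{u\}$. From $y-1\ge\ln y$,
$$\Psi_u(p)\ge J(p)-J(u)+\tfrac12\|p-u\|^2\ge\tfrac12\|p-u\|^2.$$
2. Let $u$ minimize $a(p)s(p)$ over $X^\star$, and let $S=\{u\}$. From $s(p)/s(u)\ge a(u)/a(p)$,
$$\Psi_u(p)\ge\tfrac12\|p-u\|^2-\tfrac12(a(p)-a(u))^2.$$
This is positive for $p\ne u$, because $\|\nabla a\|<1$.
3. Let $S=\operatorname{argmin}_{X^\star}s$. For $u\in S$, we have $\Psi_u(p)=\alpha^2(s(p)/\min_{X^\star}s-1)$.

Fix $\delta>0$ and a finite $\delta$-net of $S$. By compactness, there is $\mu>0$ such that $\Psi\ge\mu$ at all points of $X^\star$ at distance at least $\delta$ from $S$. Choose $M$ such that $\mu\ln M>1+\sup_{t,\,u\in S}D_t(u)$.

For large $T'$, inequality (15) with $T=\lceil T'/M\rceil$ forces some $t\in[T,T')$ to have $\operatorname{dist}(p_t,S)<\delta$. Take $u$ in the net with $\|p_t-u\|\le2\delta$, and apply (15) from $t$ to $T'$. This gives $D_{T'}(u)\le4\delta^2+o(1)$. Since $\delta$ is arbitrary, $\operatorname{dist}(x_t,S)\to0$.

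In parts 1 and 2, the argument applies to any minimizer $u$ of the stated objective, so that minimizer is unique. ∎

Let us look at each version in turn.

**FTRL/DA.** The pull toward $x_1$ has strength $\gamma_t\sim1/(2t)$, and the push toward wide parts of the valley has strength $\eta_t^2=\alpha^2/t$. The usual $\sqrt t$ regularization makes them the same order, which is why both appear in (1). Since $1/s(u)$ measures the width of the valley at $u$, the limit maximizes the density of $\mathcal N(x_1,\alpha^2I)$ times this width.

Here is a convex version of an example of Arora et al. (2022):
$$f(y,z)=\tfrac12(1+y^2)z^2+z^4+\psi(y),\qquad\psi(y)=(y^2-\tfrac14)_+^3.$$
Its Hessian has positive trace and determinant at least $z^2(1-3y^2+12\psi''(y))\ge0$, so $f$ is convex. We have $X^\star=[-\frac12,\frac12]\times\{0\}$ and $L(y,0)=1+y^2$ on $X^\star$, and case (b) applies. Take $\alpha=1$, $\sigma=0$, and $x_1=(\frac{19}{30},1)$. The nearest minimizer has $y=\frac12$ and the flattest has $y=0$. The algorithm converges to the one with $y=\frac13$.

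This example also shows that case (c) needs the perturbation. Add a third variable $z'$ and the term $\frac32z'^2$, start from $z'=0$, and take $n=(0,1,0)$. The unperturbed run is unchanged. However, now $L\equiv3$ on $X^\star$, so (1) has $y=\frac12$.

**Distance-scaled version.** With $\alpha$ tuned to a minimizer $u$, the constant in the rate of Orabona (2023) is a local smoothness times $\|u-x_1\|^{1+\nu}$. Part 2 shows that using the current distance from $x_1$ in place of $\alpha$ selects the minimizer for which $L(u)\|u-x_1\|^{1+\nu}$ is smallest, up to the offset $d_0$. The update is the same for every $\nu$.

**Online Gradient Descent.** With no anchor, only the smoothness matters. In the example above, OGD converges to $y=0$ from every initial point. So OGD and FTRL/DA with the same stepsizes select different solutions.

Finally, ordinary smoothness cannot replace Definition 1.

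**Theorem 2.** *For every $\alpha>0$, there is a convex $f:\mathbb R^2\to\mathbb R$ with 2-Lipschitz gradient and $\frac16\operatorname{dist}(\cdot,X^\star)^2\le f\le\frac12\operatorname{dist}(\cdot,X^\star)^2$ on which the FTRL/DA version of (5), with $\sigma=0$ and $x_1=(0,1)$, does not converge.*

*Proof.* For a $C^2$ function $\chi:\mathbb R\to[-1,1]$ with $|\chi'|,|\chi''|\le\frac14$, let $f_\chi$ be the Fenchel conjugate of
$$\varphi_\chi(g)=\max_{\pm}\Big\{\pm g^{(1)}+\tfrac12\big(2\pm\chi(\ln\|g\|)\big)\|g\|^2\Big\},\qquad\varphi_\chi(0)=0,$$
where $g^{(1)}$ is the first coordinate. Each branch is $C^1$. Away from $0$, its Hessian has eigenvalues $2\pm(\chi+\frac12\chi')$ and $2\pm(\chi+\frac32\chi'+\frac12\chi'')$, which are at least $\frac12$. So $\varphi_\chi$ is $\frac12$-strongly convex, and $\nabla f_\chi$ is 2-Lipschitz.

Conjugating the bounds $|g^{(1)}|+\frac12\|g\|^2\le\varphi_\chi(g)\le|g^{(1)}|+\frac32\|g\|^2$ gives the stated growth, with $X^\star=[-1,1]\times\{0\}$. Moreover, $\nabla f_\chi(x)=g$ if and only if $x\in\partial\varphi_\chi(g)$. For $g\ne0$, this condition depends on $\chi$ only near $\ln\|g\|$.

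Suppose that $\chi$ is constantly $+1$, or constantly $-1$, near $-\infty$. Then $f_\chi$ agrees near $X^\star$ with (2) for $\nu=1$ and $w(u)=2\pm u^{(1)}$. By Theorem 1, the iterates converge to $(\pm\theta,0)$, where $\theta>0$ minimizes $y^2-\alpha^2\ln(2+y)$ over $[-1,1]$.

Start from $\chi_0\equiv1$ and construct $\chi_k$, equal to $(-1)^k$ near $-\infty$, as follows.

1. In the run on $f_{\chi_k}$, choose $t_k>k$ with $(-1)^kx_{t_k}^{(1)}>\theta/2$.
2. Choose $R_k>k$, larger than all earlier $R_j$, such that $\chi_k$ is constant on $(-\infty,-R_k]$ and all nonzero gradients seen up to time $t_k$ have norm greater than $e^{-R_k}$.
3. Let $\chi_{k+1}$ agree with $\chi_k$ on $[-R_k,\infty)$ and move slowly to $(-1)^{k+1}$ to the left of $-R_k$.

The limit $\chi$ agrees with each $\chi_k$ on $[-R_k,\infty)$. So the runs on $f_\chi$ and $f_{\chi_k}$ coincide up to time $t_k$. Their first coordinate is therefore above $\theta/2$ infinitely often and below $-\theta/2$ infinitely often. ∎

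## 5 Related Work

Dual Averaging is due to Nesterov (2009). The adaptivity of normalized gradients to smoothness comes from Levy (2017), and its black-box and local Hölder form from Orabona (2023). Stepsizes proportional to the largest distance traveled appear in Ivgi et al. (2023) and, with normalized Dual Averaging, in Moshtaghifar et al. (2025). They motivated our distance-scaled version. These works bound function values and do not identify the selected minimizer. The anchor in (5) is of the type introduced by Halpern (1967), whose usual effect is to select the nearest solution.

The closest work is Arora et al. (2022). They discovered that normalized gradient descent oscillates along the top eigenvector and drifts along the gradient flow of $\frac14\ln\lambda_{\max}$. The mechanism behind the logarithm in (1) is theirs. Their theorem concerns a finite rescaled time interval as a constant stepsize tends to zero. It assumes a $C^4$ loss, a manifold of minimizers with Hessian of maximal rank, an eigengap, and a condition on the initialization. For convex functions, Theorem 1 removes the last three assumptions, weakens the first, covers Hölder exponents and the anchor, and gives the limit of a single infinite run. On the other hand, they allow nonconvex losses, and their perturbation is much smaller than ours.

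Josz (2026) proves convergence to flat minima for normalized gradient descent with diminishing stepsizes on semi-algebraic functions, provided a suitable auxiliary Lyapunov function exists. MacDonald and Vidal (2026) and Caporali et al. (2026) study convergence near flat minima for large and Polyak-type stepsizes, respectively. For convex functions, Zhang et al. (2025) show that zeroth-order descent approximately minimizes the trace of the Hessian over $X^\star$, also by tracking the distance to a comparator. To our knowledge, neither (1) nor part 2 of Theorem 1 has appeared before.

The potential in Step 1 of Lemma 3 is related to the one Bartlett et al. (2023) use for sharpness-aware minimization on quadratics. Building a smooth convex counterexample scale by scale, as in Theorem 2, follows the spirit of Bolte and Pauwels (2022).

## 6 Conclusion and Open Problems

The local Hölder smoothness that bounds the rate of normalized methods also determines which solution they return, and the online learner determines how it is weighed against distance.

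Our results are asymptotic, and we do not give a rate of convergence to the selected point. We also do not know whether a random initial point can replace the perturbation in case (c). Finally, the Krichevsky–Trofimov learner considered by Orabona (2023) is not one of the three versions studied here, and it would be interesting to find its analogue of (1).
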